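# How Much Does Differentially Private Gradient Descent Ascent Overfit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent ascent with Gaussian noise (DP-GDA) is the basic private algorithm for minimax problems. Its generalization has been explained either by stability or by privacy. We show that for Lipschitz convex-concave losses the two effects multiply. With step size $\eta$, $T$ iterations and privacy parameter $\mu$, the stability term $\eta\sqrt T$ improves to $\mu\eta\sqrt T$.

We also construct a game on which DP-GDA overfits by this amount. Under standard tuning and with $n$ samples, its empirical duality gap can be $\tilde O(n^{-1/2})$ while its population gap is $\tilde\Omega(1)$. Together, these results determine the optimally tuned population risk of DP-GDA in high dimension, for every number of iterations. Finally, DP-GDA attains the optimal strong primal-dual risk, up to logarithms, in dimension at least $n^{4/3}$, while no tuning attains it in dimension $n$.

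## 1. Introduction

Adversarial training, robust optimization, AUC maximization and policy evaluation all lead to stochastic minimax problems. The simplest private method for them is DP-GDA, which adds Gaussian noise to the empirical gradients of both players.

Kang et al. (2022) studied how this algorithm generalizes. For smooth strongly-convex-strongly-concave losses in dimension $p$, they obtained a rate with leading term $p^{1/4}/\sqrt{n\epsilon}$. They identified the noise as the bottleneck, and asked for sharper bounds under weaker assumptions. Optimal private rates for the strong primal-dual (PD) risk have since been reached by multi-stage algorithms (Bassily et al. 2023). The behavior of DP-GDA itself has remained unclear.

For Lipschitz convex-concave losses, two bounds on its generalization error are available:

- Stability gives $\eta\sqrt T+\eta T/n$ for the weak PD risk. This argument does not use the noise.
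- Privacy gives $\mu$, which is of order $\epsilon/\sqrt{\log(1/\delta)}$. This argument does not use convexity.

Known examples of overfitting by gradient methods do not tell us whether either bound is tight. They store the sample in small perturbations of the iterate, which privacy noise erases.

Our contributions are as follows.

1. **Stability and privacy multiply** (Theorem 1). The term $\eta\sqrt T$ can be replaced by $\mu\eta\sqrt T$. A product bound also holds for the strong PD risk, without smoothness or strong concavity.
2. **The product is tight** (Theorems 2 and 3). In high dimension, the best worst-case risk of DP-GDA with $T$ iterations and $\eta\le T^{-1/2}$ has order
$$\frac{\sqrt{p\log(1/\delta)}}{n\epsilon}+\frac1{\sqrt T}+\Big(\frac{p}{n^2T}\Big)^{1/6}.$$
The last term is caused by overfitting. The result is sharp up to constants for the weak risk, and up to $\sqrt{\log n}$ for the strong risk.
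3. **Optimality for the strong risk depends on the dimension** (Theorems 3 and 4). DP-GDA is optimal up to logarithms when $p\ge n^{4/3}$. When $p=n$, it is polynomially suboptimal for every step size, noise level and number of iterations.

Section 2 reviews related work, and Section 3 fixes notation. Section 4 presents the algorithm, and Section 5 states the results. Section 6 compares them with earlier bounds, and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

Stability theory for minimax problems was developed by Zhang et al. (2021), Farnia and Ozdaglar (2021), and Lei et al. (2021). Their bounds on the strong risk use smoothness and strong convexity-concavity. Ozdaglar et al. (2022) obtained a square-root dependence on stability for smooth losses.

Under privacy, Boob and Guzmán (2021), Yang et al. (2022) and Zhang et al. (2022) obtained optimal weak risks. Bassily et al. (2023) obtained the optimal strong risk, up to logarithms, by recursive regularization. The matching lower bounds come from convex minimization (Bassily et al. 2019).

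Privacy implies generalization (Dwork et al. 2015; Bassily et al. 2016), and Jung et al. (2020) proved this through the posterior of the sample. We use that viewpoint together with the information inequality of Xu and Raginsky (2017). We also linearize at a population optimum, as in Carmon et al. (2024). Products of stability and information appear in Wang and Mao (2023), under different notions of stability.

Our lower bounds use the code-based hinge functions of Feldman (2016). Steering noiseless gradient descent toward an overfitting point is an idea of Amir et al. (2021), developed by Schliserman et al. (2024) and Livni (2024). The new difficulty is to do this when the entire trajectory is private.

## 3. Preliminaries

### 3.1. Differential Privacy

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $P$, with $n\ge3$, and let $P_S$ be its empirical distribution. We write $Pf=\int f\,dP$. Two datasets are adjacent if they differ in one entry.

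**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$.

### 3.2. Minimax Paradigm

Let $\mathcal W,\mathcal V\subset\mathbb R^p$ be compact convex sets containing the origin. Write $\mathcal X=\mathcal W\times\mathcal V$ and $x=(w,v)$. The population and empirical objectives are $L(x)=P\ell(x;\cdot)$ and $L_S(x)=P_S\ell(x;\cdot)$.

**Assumption 1.** The loss $\ell(w,v;z)$ is convex in $w$ and concave in $v$.

**Assumption 2.** The diameter of $\mathcal X$ is at most $1$. The algorithm uses a measurable subgradient selection $F(x;z)=(\partial_w\ell,-\partial_v\ell)$ with $\|F(x;z)\|\le1$.

For diameter $D$ and gradient bound $G$, replace $\eta$ by $\eta G/D$ and $\sigma$ by $\sigma/G$ below, and multiply the risks by $GD$.

**Definition 2** (Lei et al. 2021). The weak and strong PD risks of an output $(\bar w,\bar v)$ are
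$$\triangle^w=\sup_v\mathbb E L(\bar w,v)-\inf_w\mathbb E L(w,\bar v),\qquad \triangle^s=\sup_vL(\bar w,v)-\inf_wL(w,\bar v).$$
Expectations cover the sample and the algorithm. The empirical strong risk $\triangle^s_S$ uses $L_S$ in place of $L$.

We have $\triangle^w\le\mathbb E\triangle^s\le2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 3.3. Algorithmic Stability

An algorithm is $\gamma$-argument-stable if its outputs on adjacent datasets, computed with the same randomness, are within distance $\gamma$. For nonsmooth gradient methods, $\gamma\lesssim\eta\sqrt T+\eta T/n$ (Bassily et al. 2020; Lei et al. 2021). The first term does not decrease with $n$.

## 4. Differentially Private Gradient Descent Ascent

Write $F_S(x)=P_SF(x;\cdot)$. We study the algorithm of Kang et al. (2022) with a constant step size.

**Algorithm 1 (DP-GDA).**

1. Set $x_1=0$.
2. For $t=1,\dots,T$, draw $b_t\sim\mathcal N(0,\sigma^2I_{2p})$ and set
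$$Y_t=F_S(x_t)+b_t,\qquad x_{t+1}=\mathrm{Proj}_{\mathcal X}(x_t-\eta Y_t).$$
3. Return $\bar x=(\bar w,\bar v)=\frac1T\sum_{t\le T}x_t$.

Let $\mathcal E^w$ and $\mathcal E^s$ be the suprema of $\triangle^w$ and $\mathbb E\triangle^s$ over all problems satisfying Assumptions 1 and 2, for given $n,p,\eta,T,\sigma$. Define
$$\mu=\frac{2\sqrt T}{n\sigma},\qquad d=\eta\sqrt T,\qquad s=d\sigma,\qquad \mathrm{Opt}=\frac1{\eta T}+\eta+\eta p\sigma^2 .$$
Thus $d$ is the nonsmooth stability term, $s$ is the accumulated noise in one coordinate, and $\mu s=2\eta T/n$. By the AM-GM inequality,
$$\mathrm{Opt}\ge\frac2{\sqrt T},\qquad \mathrm{Opt}\ge2\sigma\sqrt{\frac pT}=\frac{4\sqrt p}{n\mu}.\tag{1}$$

**Lemma 1** (Gaussian composition; Bun and Steinke 2016). On adjacent datasets, the laws of $Y=(Y_1,\dots,Y_T)$ have Rényi divergence at most $a\mu^2/2$ at every order $a>1$. Hence $Y$ is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

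For $\epsilon\le1$ and $\delta\le1/n$, privacy therefore holds whenever
$$\mu\le\mu_0:=\frac{\epsilon}{2\sqrt{\log(1/\delta)}}.$$
This condition implies $\mu\sqrt{\log n}\le1$. Put $\alpha_0=\sqrt p/(n\mu_0)$. The optimal private rate is $n^{-1/2}+\alpha_0$, up to logarithms.

**Lemma 2.** For all parameters, (a) $\mathbb E\triangle_S^s\le2\,\mathrm{Opt}$, and (b) $\mathcal E^w\gtrsim\min\{1,\mathrm{Opt}\}$.

Part (a) is the classical bound of Nemirovski et al. (2009).

## 5. Generalization Performance

### 5.1. Stability Analysis

We need stability with respect to the noise as well as the data. Fix $k\le n$ and let $\xi=(b_t/\sigma)_{t\le T}$. Let $\bar x^0$ be the output of a reference run with the same noise, in which $F(\cdot;z_1),\dots,F(\cdot;z_k)$ are replaced by their expectation.

**Lemma 3.** Condition on $z_{k+1},\dots,z_n$.

(a) $(\mathbb E\|\bar x-\bar x^0\|^2)^{1/2}\le2d+\mu s\sqrt k$.

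(b) For every 1-Lipschitz $H$, the function $\xi\mapsto H(\bar x^0)$ is uniformly within $2d$ of an $s$-Lipschitz function.

**Remark 1.** The noise can move the output by $s\sqrt p$. By (b), however, each individual loss fluctuates by only $O(d+s)$.

### 5.2. Utility Bounds via Stability

**Theorem 1.** If $\mu\sqrt{\log n}\le1$, then

(a) $\mathcal E^w\lesssim\mathrm{Opt}+\mu(d+s)$;

(b) $\mathcal E^s\lesssim\mathrm{Opt}+\mu\sqrt{\log n}\,(d+\sqrt s)+n^{-1/2}$.

**Remark 2.** Part (b) is harder because best responses need not be stable. Privacy shows that the posterior of a training point is a small perturbation of $P$. We reverse this perturbation, amplify it to constant size, and draw a small auxiliary sample from the result. That sample carries little information about the noise, so Lemma 3 applies. Undoing the amplification supplies the factor $\mu\sqrt{\log n}$.

### 5.3. Matching Lower Bounds

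**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. If $p\ge n$, $\mu\sqrt{\log n}\le1$, $\eta\le T^{-1/2}$ and $\sigma\le c_0/\sqrt n$, then
$$\mathcal E^w\asymp\min\{1,\ \mathrm{Opt}+\mu\eta\sqrt T\},\qquad \mathcal E^w\le\mathcal E^s\lesssim\sqrt{\log n}\;\mathcal E^w .$$

**Remark 3.** Take $p=n$, $\epsilon=1$, $\delta=1/n$ and $\mu=\mu_0$. Use the standard tuning $\eta=T^{-1/2}$, with $T$ a small constant times $n\mu^2$. The expected empirical gap is $O(\sqrt{\log n/n})$, yet the weak population risk can be $\Omega(1/\sqrt{\log n})$.

**Remark 4.** In the hard game, the maximizer accumulates a noisy sample mean until it triggers a codeword correlated with the sample. The discrete dynamics then hold that codeword in an orbit of period two, which discards old noise at every step. The minimizer integrates this orbit and moves a distance of order $d$ toward the codeword.

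For fixed $T$, call a tuning $(\eta,\sigma)$ *admissible* if $\eta\le T^{-1/2}$ and $\mu\le\mu_0$. Define
$$\alpha(T)=\frac1{\sqrt n}+\alpha_0+\frac1{\sqrt T}+\Big(\frac p{n^2T}\Big)^{1/6}.$$

**Theorem 3.** (a) For all $p$ and $T$, some admissible tuning has $\mathcal E^w\lesssim\alpha(T)$, and some admissible tuning has
$$\mathcal E^s\lesssim\sqrt{\log n}\,\big(\alpha(T)+p^{1/8}/\sqrt n\big).$$

(b) Suppose that $p\ge n$, and that $\alpha_0\ge n^{-1/4}$ or $T\le p/\sqrt n$. Then every admissible tuning has $\mathcal E^s\ge\mathcal E^w\gtrsim\min\{1,\alpha(T)\}$.

**Remark 5.** Under the conditions of (b), the term $p^{1/8}/\sqrt n$ is dominated, so the bounds match for both risks, up to $\sqrt{\log n}$ for the strong one. In particular, let $p\ge n$ and $n^{-1/4}\le\alpha_0=o(1)$. Reaching weak risk $O(\alpha_0)$ then takes
$$\Theta\big(\alpha_0^{-2}+\mu_0^2\alpha_0^{-4}\big)$$
iterations. The empirical problem needs only $O(\alpha_0^{-2})$, while the usual stability analysis asks for $\alpha_0^{-4}$.

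Part (a) gives the optimal strong risk, up to logarithms, whenever $p\ge n^{4/3}$ and $T$ is large. Some condition on $p$ is necessary.

**Theorem 4.** For all sufficiently large $n$, all $p\ge n$, and all $\eta,T,\sigma$, we have $\mathcal E^s\gtrsim n^{-0.48}$.

For $p=n$, $\epsilon=1$ and $\delta=1/n$, the optimal strong risk is $\tilde O(n^{-1/2})$. Reaching it therefore requires a change to the algorithm.

## 6. Comparisons with Related Work

Table 1 lists bounds for DP-GDA, omitting logarithms.

| Quantity | From earlier arguments | This paper |
|---|---|---|
| Weak risk beyond Opt | $\min\{\mu,\ \eta\sqrt T+\eta T/n\}$ | $\mu\eta\sqrt T+\eta T/n$, tight in Theorem 2 |
| Iterations in Remark 5 | $O(\alpha_0^{-4})$ | $\Theta(\alpha_0^{-2}+\mu_0^2\alpha_0^{-4})$ |
| Tuned strong risk | $\alpha_0+p^{1/4}/\sqrt n$ | $\alpha_0+p^{1/8}/\sqrt n$ |
| Strong lower bound, $p=n$, $\epsilon=1$ | $n^{-1/2}$ | $n^{-0.48}$ |

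*Table 1: Bounds for Lipschitz convex-concave losses.*

### 6.1. Non-DP Setting

The term $\eta\sqrt T$ is unavoidable for noiseless gradient descent (Amir et al. 2021). Theorem 1 shows that noise reduces it. The noise raises the optimization error but improves generalization.

### 6.2. DP-Minimax Settings

The earlier $p^{1/4}/\sqrt n$ entry follows from privacy alone, since best responses are post-processing. We know of no previous analysis giving the optimal strong risk for unmodified DP-GDA on this class in the range $n^{4/3}\le p\ll n^{3/2}$. Theorem 4 complements Bassily et al. (2023): their multi-stage procedure cannot be replaced by a well-tuned run of DP-GDA.

## 7. Conclusion

For DP-GDA, stability and privacy combine as a product, and this product determines the population risk in high dimension. Our results concern expected risks, full batches and averaged iterates.

Two gaps remain. Theorem 2 does not cover $\sigma>c_0/\sqrt n$ or $\eta>T^{-1/2}$. Also, for $p=n$ and constant $\epsilon$, we locate the best strong risk of DP-GDA only between $n^{-0.48}$ and $\tilde O(n^{-3/8})$.

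## A. Details of Proofs

### A.1. Proof of Lemma 2

**Part (a).** Convexity-concavity and the regret bound of projected gradient descent give
$$\triangle_S^s\le\frac1{2\eta T}+\frac\eta{2T}\sum_t\|Y_t\|^2+\Big\|\frac1T\sum_tb_t\Big\|-\frac1T\sum_t\langle b_t,x_t\rangle .$$
The expectation is at most $\frac1{2\eta T}+\frac\eta2(1+2p\sigma^2)+\sigma\sqrt{2p/T}\le2\,\mathrm{Opt}$.

**Part (b).** We use two data-independent losses with $\mathcal V=\{0\}$.

First let $a=\min\{1,\eta\}/100$, $\mathcal W=[-a,a]$ and $\ell=|w-0.9a|$, with subgradients $\pm1$. Before projection, each update is Gaussian with mean at distance at least $0.98\eta$ from $\mathcal W$. Its density on $\mathcal W$ is at most $1/(4\eta)$, so it lands there with probability at most $0.005$.

The probabilities $\pi_t=\mathbb P[w_t=a]$ satisfy $\pi_1=0$ and $\pi_{t+1}\le1-\pi_t/2$. Their average is therefore at most $2/3$. Thus $\mathbb E\bar w\le0.7a$, and the risk is at least $0.2a$. This gives the term $\eta$ and settles the case $\eta\ge1$.

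Next let $a=1/(2\sqrt p)$, $\mathcal W=[-a,a]^p$ and $\ell=\kappa\sum_jw_j/\sqrt p$. Couple a coordinate with the driftless projected walk, which has mean zero. The coordinate stays below this walk. Their difference grows by at most $2\eta\kappa a$ per step, and vanishes whenever the driftless walk visits $-a$.

In a window of $J=\lceil1/(p\eta^2\sigma^2)\rceil$ steps, the noise increments sum to at most $-2a$ with probability at least $1/7$. This forces a visit to $-a$. Hence the expected difference is at most $2\eta\kappa a\min\{T,7J\}$, where $J=\infty$ if $\sigma=0$.

Choose $\kappa=\min\{1,(4\eta\min\{T,7J\})^{-1}\}$. Every coordinate then has mean at least $-a/2$, so the risk is at least $\kappa/4$. For $\eta\le1$, this gives the other two terms of Opt. ∎

### A.2. Proof of Lemma 3

Consider two runs with the same monotone operator of norm at most one, whose noise vectors differ by $e_t$. Their difference satisfies
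$$\|\Delta_{t+1}\|\le\sqrt{\|\Delta_t\|^2+4\eta^2}+\eta\|e_t\|.$$
Induction gives $\|\Delta_{t+1}\|\le2\eta\sqrt t+\eta\sum_{j\le t}\|e_j\|$.

For (a), regard the reference run as a run with operator $F_S$ and perturbations
$$e_t=\frac1n\sum_{i\le k}\big(PF(x_t^0;\cdot)-F(x_t^0;z_i)\big).$$
Since $x_t^0$ is independent of $z_1,\dots,z_k$, we have $\mathbb E\|e_t\|^2\le k/n^2$. Minkowski's inequality proves (a).

For (b), the reference operator is also monotone. Hence $\varphi(\xi)=H(\bar x^0(\xi))$ satisfies $|\varphi(\xi)-\varphi(\xi')|\le2d+s\|\xi-\xi'\|$. The required function is $\inf_{\xi'}\{\varphi(\xi')+s\|\xi-\xi'\|\}$, with $\xi'$ ranging over a countable dense set. ∎

### A.3. Proof of Theorem 1

Subtracting $\ell(0;z)$ changes neither the algorithm nor the risks, so assume $|\ell|\le2$. By Lemma 2(a), it suffices to bound the generalization error. We treat the maximizer's deviation. The minimizer's is symmetric.

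Fix $k\le n$. Let $h$ be the density, relative to $P$, of $z_1$ given $Y$ and $z_{k+1},\dots,z_n$. By symmetry, $z_2,\dots,z_k$ have the same conditional density. Symmetry also gives, for every bounded function $f$ determined by $Y$,
$$\mathbb E[(P-P_S)f]=\mathbb E[Pf-f(z_1)]=\mathbb E\,P[(1-h)f].\tag{2}$$

We bound the right side conditionally on $z_{k+1},\dots,z_n$. By Bayes' rule, $h(z)$ is the likelihood ratio between the law of $Y$ given $z_1=z$ and its marginal law. These are mixtures, with common weights, of laws on adjacent datasets. Lemma 1 and joint convexity of $f$-divergences give
$$\mathbb Eh(z)=1,\qquad\mathbb E(h(z)-1)^2\le e^{\mu^2}-1,\qquad \mathbb E(|h(z)-1|-\lambda)_+\le2/n.\tag{3}$$
Here $\lambda=\exp(\mu^2/2+\mu\sqrt{2\log n})-1\asymp\mu\sqrt{\log n}$.

**Part (a).** Take $k=1$ and fix $v$. Lemma 3 and the Gaussian Poincaré inequality show that $\ell(\bar w,v;z)$ has standard deviation $O(d+s)$ for each $z$. By (3) and Cauchy-Schwarz,
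$$\mathbb E[(1-h(z))\ell(\bar w,v;z)]\lesssim\mu(d+s).$$
Integrate over $z$ and apply (2).

**Part (b).** For a distribution $Q$, write $R_Q(w)=\max_vQ\ell(w,v;\cdot)$. Let $f$ be the loss at $\bar w$ and a measurable population best response to $\bar w$. Then $R_P(\bar w)-R_{P_S}(\bar w)\le(P-P_S)f$.

*Amplification.* Write $1-h=\lambda\chi+e$, where $\chi$ is $(1-h)/\lambda$ clipped to $[-1,1]$. By (3), $\mathbb EP|e|\le2/n$. Define a probability distribution $Q$ by
$$dQ/dP=1+(\chi-P\chi)/2\in[0,2].$$
Since $Ph=1$, we have $P[(1-h)f]=2\lambda(Q-P)f+P[e(f-Pf)]$. Also $Qf\le R_Q(\bar w)$ and $Pf=R_P(\bar w)$. Therefore
$$\mathbb EP[(1-h)f]\le2\lambda\,\mathbb E[R_Q(\bar w)-R_P(\bar w)]+8/n.\tag{4}$$
This proves the claim if $s>1$, so assume $s\le1$.

*Subsampling.* Given the run, draw $S'\sim Q^m$. Let $H_{S'}=R_{P_{S'}}-R_P$, which is 2-Lipschitz. Jensen's inequality and Lemma 3(a) give
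$$\mathbb E[R_Q(\bar w)-R_P(\bar w)]\le\mathbb EH_{S'}(\bar w^0)+O(d+\mu s\sqrt k).$$

Given $\xi$, the law of $S'$ has density at most $2^m$ relative to $P^m$. Hence the mutual information satisfies $I(\xi;S')\le m\log2$.

For each fixed $S'$, Lemma 3(b) approximates $H_{S'}(\bar w^0)$ within $4d$ by a $2s$-Lipschitz function of $\xi$. By Gaussian concentration and the Donsker-Varadhan inequality, a change of measure with relative entropy $\mathrm{KL}$ shifts the mean of such a function by at most $2s\sqrt{2\,\mathrm{KL}}$. Apply this to the law of $\xi$ given $S'$, and average. We obtain
$$\mathbb EH_{S'}(\bar w^0)\le\mathbb EH_{S'}(\tilde w)+O(d+s\sqrt m),$$
where $\tilde w$ is a copy of $\bar w^0$ generated with fresh noise.

*Linearization.* Condition on $\tilde w$, which is independent of $z_1,\dots,z_k$, $\xi$ and $S'$. Run $m$ steps of projected supergradient ascent on $L(\tilde w,\cdot)$ with step size $m^{-1/2}$. For each $z$, average the tangent planes of $\ell(\tilde w,\cdot;z)$ at these iterates. This gives an affine majorant with bounded coefficients. By the regret bound, its population mean is at most $R_P(\tilde w)+m^{-1/2}$ throughout $\mathcal V$.

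Let $\Gamma(z)$ be the vector of its coefficients, centered so that $P\Gamma=0$. Then
$$H_{S'}(\tilde w)\le m^{-1/2}+\sqrt2\,\|P_{S'}\Gamma\|.$$
We have $2\lambda Q\Gamma=-P[h\Gamma]-P[e\Gamma]$ and $P[h\Gamma]=\mathbb E[k^{-1}\sum_{i\le k}\Gamma(z_i)\mid Y]$. It follows that
$$\mathbb E\|P_{S'}\Gamma\|\lesssim m^{-1/2}+\mathbb E\|Q\Gamma\|\lesssim m^{-1/2}+\frac1{\lambda\sqrt k}.$$

*Conclusion.* The right side of (4) is at most a constant times
$$\lambda\big(d+\mu s\sqrt k+s\sqrt m+m^{-1/2}\big)+k^{-1/2}.$$
Choose $m=\lceil1/s\rceil$ and $k=\min\{n,\lceil m/\lambda^2\rceil\}$. Since $\mu\le\min\{1,\lambda\}$, the bound becomes $O(\lambda(d+\sqrt s)+n^{-1/2})$. ∎

### A.4. Proof of Theorem 2

The upper bounds follow from Theorem 1, because $s\le d$, $\sqrt s\le d+\sigma$, and $\sigma\le n^{-1/2}\le\mathrm{Opt}$. For the lower bound we need three tools, which are also used in A.6.

**Scaling.** It suffices to construct games with diameter and gradient norm at most an absolute constant $C_0$. The loss $\ell(C_0x)/C_0^2$ satisfies Assumption 2, and its run corresponds to the original run with noise $C_0\sigma$. Unused coordinates are fixed at zero. For a maximum of affine functions, we select the gradient of an active piece.

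**A code.** There are unit vectors $\psi_c\in\mathbb R^N$, indexed by $c\in\{\pm1\}^r$ with $N=O(r)$, whose first coordinate is $1/4$ and whose pairwise inner products are at most $1/8$ in absolute value. To obtain them, choose the other coordinates with random signs and apply Hoeffding's inequality with a union bound. Writing $u^{(1)}$ for the first coordinate, put
$$f(u;j,\tau)=\max\Big\{0,\ \max_{c:\,c_j=\tau}\langle\psi_c,u\rangle-2u^{(1)}\Big\}.$$
This function is convex, positively homogeneous and 3-Lipschitz. It satisfies $f(\psi_c;j,\tau)=(1+\tau c_j)/4$.

**The sample mean.** Let $z=(j,\tau)$ be uniform on $[K]\times\{\pm1\}$, where $K\le n$, and put $\hat z=\frac1n\sum_i\tau_i\mathbf e_{j_i}$. With probability $1-O(1/K)$,
$$\|\hat z\|\le2/\sqrt n,\qquad\|\hat z\|_1\ge\tfrac13\sqrt{K/n}.\tag{5}$$
Indeed, $\|\hat z\|^2$ has mean $1/n$ and variance at most $2/(n^2K)$. Also $\mathbb E\hat z_j^2=1/(nK)$ and $\mathbb E\hat z_j^4\le4/(nK)^2$, so Hölder's inequality gives $\mathbb E\|\hat z\|_1\ge\frac12\sqrt{K/n}$. Efron-Stein bounds the variance of $\|\hat z\|_1$ by $2/n$. Chebyshev's inequality now yields (5).

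**Parameters.** Take $K=r=\lfloor c_1n\mu^2\rfloor$. We choose $c_0,c_1$ small and then a constant $C_1$ large. By Lemma 2(b), we may assume $\mu d>C_1\mathrm{Opt}$. Since $d\le1$, inequality (1) gives $T\ge C_1^2/\mu^2$ and $n\mu^2\ge C_1\sqrt n$. In particular, $n$ is large and $r\ge\sqrt n$. The hypotheses also give $T\le n$. Set
$$\beta=\frac1{10}\sqrt{\frac rn},\qquad\vartheta=\frac{\beta d}{10^4},\qquad \varrho=\frac{\eta T}{\sqrt n}\le1,\qquad\omega=\frac{\min\{\eta,\varrho\}}{100}.$$
Then $\beta\asymp\mu$ and $T\ge10^5/\beta$.

**The game.** The minimizer chooses $w\in\mathbb R^N$ with $\|w\|\le d/10$. The maximizer chooses $v=(a,u,y)\in\mathbb R^r\times\mathbb R^N\times[0,1]$ with $\|a\|\le2\varrho$ and $\|u\|\le2\eta$. Both dimensions are at most $p$ when $c_1$ is small. Define
$$\phi(a,u)=\max\Big\{0,\ \max_{c,\ \kappa\in\{1,-1/2\}}\Big[\kappa\langle\psi_c,u\rangle+\omega\Big(\frac{\langle c,a\rangle}{\varrho\sqrt r}-\frac1{10}\Big)\Big]\Big\},$$
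$$g(w;z)=f(w;j,-\tau)-(1-\beta)w^{(1)},$$
$$\ell(w,v;z)=\tau a_j-\frac{\|u\|^2}{2\eta}-\phi(a,u)+\frac{\langle u,w\rangle}{10d}+y\,(g(w;z)-\vartheta).$$
This game is convex-concave, with bounded diameter and gradients. The function $g$ is 4-Lipschitz. For $A\ge0$, its empirical and population means satisfy
$$g_S(A\psi_c)=\tfrac A4(\beta-\langle c,\hat z\rangle),\qquad g_P(A\psi_c)=\tfrac A4\beta.\tag{6}$$

**The good event.** Let $\varsigma=2C_0\sigma\sqrt{2N+r+1}$. Since $\sigma\sqrt r\le\min\{10c_0\beta,\,2\sqrt{c_1T/n}\}$, we can ensure
$$\varsigma\le10^{-6}\min\{\beta,\sqrt{T/n}\}.$$
Let $E$ be the event that (5) holds and that, on the coordinates in use, $\|\sum_{t\in I}b_t\|\le\varsigma\sqrt{|I|}$ for every interval $I\subset[T]$. Gaussian concentration gives
$$\mathbb P[E^c]\le O(1/r)+T^2e^{-r/2}\le10^{-4}\beta.$$
We work on $E$. The signs of the noise terms do not matter below.

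**The trajectory.** Let $t_0$ be the first time a nonzero piece of $\phi$ is selected, and let $c$ be its codeword. Put $\kappa_t=0$ for $t<t_0$. We prove the following claims by simultaneous induction on time.

1. From $t_0$ onward, the selected piece is $(c,\kappa_t)$, with $\kappa_t$ alternating between $1$ and $-1/2$.
2. The projections of $u$ and $w$ are inactive.
3. We have $w_t=A_t\psi_c+e_t$ with $\|e_t\|\le3d\varsigma$, where
$$A_t=\frac d{10T}\sum_{i\le t-2}\kappa_i-\frac1{100T}\sum_{i\le t-2}A_i .$$

The quadratic term cancels the previous value of $u$, so
$$u_{t+1}=\eta\Big(-\kappa_t\psi_c+\frac{w_t}{10d}+b_t^u\Big).\tag{7}$$
This is within $0.02\eta$ of $-\eta\kappa_t\psi_c$, so no projection occurs. The term involving $\omega$ in $\phi$ has absolute value at most $0.021\eta$ on the whole domain. If $t\ge t_0$, then at time $t+1$ the piece with codeword $c$ and the other value of $\kappa$ exceeds $0.45\eta$. Every other piece is below $0.17\eta$. This proves claim 1.

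Let $k_t=d(t-t_0)_+/(40T)$. The first term defining $A_t$ is within $d/(10T)$ of $k_t$. Since $k_t$ is nondecreasing, $\max_{i\le t}|A_i|\le(k_t+d/(10T))/0.99$. Consequently,
$$|A_t|\le d/30,\qquad A_t\ge0.98k_t-d/(4T).\tag{8}$$

For $t\le t_0$, we have $A_t=0$, and (7) gives $\|u_t\|\le2\eta\varsigma\le\omega/100$. For $t\le\min\{t_0,T/2\}$, the vector $a_t$ is within $10^{-6}\varrho$ of $\eta(t-1)\hat z$, and its projection is inactive.

If no earlier trigger occurs, (5) makes some piece of $\phi$ positive at time $\lfloor T/2\rfloor$. Hence $t_0\le T/2$. At time $t_0$ the selected piece is nonnegative, so $\langle c,a_{t_0}\rangle\ge0.09\varrho\sqrt r$. It follows that
$$\langle c,\hat z\rangle\ge0.16\sqrt{r/n}\ge\beta.$$

By (6), (8) and claim 3, we now have $g_S(w_t)\le12d\varsigma+d/T\le\vartheta/2$. Thus $y_{t+1}\le(y_t-\eta\vartheta/2+\eta b_t^y)_+$, which gives
$$y_{t+1}\le\max_{i\ge0}\eta(\varsigma\sqrt i-\vartheta i/2)\le\frac{\eta\varsigma^2}{2\vartheta}.$$
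Substitute (7) into the update of $w$ and sum over time. Before projection,
$$\|e_{t+1}\|\le\frac1{100}\max_{i\le t}\|e_i\|+2d\varsigma+4\eta\sum_{i\le t}y_i\le2.03\,d\varsigma+\frac{2d^2\varsigma^2}{\vartheta}\le3d\varsigma.$$
By (8), this point lies in $\mathcal W$. The induction is complete.

**The risk.** By (8) and $t_0\le T/2$, the average of $A_t$ is at least $d/400$. On $E$, equation (6) gives
$$g_P(\bar w)\ge\beta d/1600-12d\varsigma\ge6\vartheta.$$
Outside $E$, we have $g_P(\bar w)\ge-0.4d$. Finally, $L(\bar w,(0,0,1))=g_P(\bar w)-\vartheta$, while $L(0,v)\le0$ for every $v$. Therefore $\triangle^w\ge4\vartheta\asymp\mu d$. ∎

### A.5. Proof of Theorem 3

**Part (a).** For a target $\alpha\ge\alpha(T)$, choose $\eta=1/(\alpha T)$, and choose $\sigma$ so that $\mu=\sqrt p/(n\alpha)$. This tuning is admissible, and
$$\mathrm{Opt}\le6\alpha,\qquad\mu d=\frac{\sqrt p}{n\alpha^2\sqrt T}\le\alpha,\qquad\mu s=\frac2{n\alpha}\le2\alpha.$$
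If also $\alpha\ge p^{1/8}/\sqrt n$, then $\mu\sqrt s=\sqrt2\,p^{1/4}/(n\alpha)\le\sqrt2\,\alpha$. Apply Theorem 1.

**Part (b).** Lemma 2(b) and (1) account for every term except $\alpha_1=(p/(n^2T))^{1/6}$. If $T>p/\sqrt n$, then $\alpha_1\le n^{-1/4}\le\alpha_0$, and we are done. So assume $T\le p/\sqrt n$.

If $\sigma>c_0/\sqrt n$, then (1) gives $\mathrm{Opt}\gtrsim\sqrt{p/(nT)}\ge\alpha_1$. Otherwise Theorem 2 applies, and
$$\Big(\frac1{\eta T}\Big)^3(\eta p\sigma^2)(\mu d)^2=\frac{4p}{n^2T}.$$
One of the three quantities in parentheses is therefore at least $\alpha_1$. ∎

### A.6. Proof of Theorem 4

Use the tools of A.4. For a large absolute constant $C_2$, set
$$r=\lfloor n^{0.04}\rfloor,\quad M=\lfloor n^{0.6}\rfloor,\quad K=Mr,\quad\alpha=\sqrt{r/n},$$
$$B=r^{-1/2},\quad\theta=n^{-0.175},\quad\lambda=\theta B/C_2.$$
By Lemma 2(b), we may assume $\mathrm{Opt}\le10^{-5}\alpha$. We show that the strong risk is $\Omega(\alpha)$.

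**The game.** Divide $[K]$ into $M$ blocks of size $r$, and let $l(j)$ be the block of $j$. The minimizer chooses $w=(q,w')\in\mathbb R\times\mathbb R^K$ with $\|w\|\le B$ and $0\le q\le1/r$. The maximizer chooses
$$v=y\,(1,\ \bar c/\sqrt K,\ \bar\psi/\sqrt M),\qquad0\le y\le1,$$
where each block $(\bar c_l,\bar\psi_l)$ lies in $\mathrm{conv}\{(c,\psi_c):c\in\{\pm1\}^r\}$. The loss is $\ell=-\tau w'_j+C(w,v;z)$, with
$$C(w,v;z)=y\Big[\frac{\lambda\langle w',\bar c\rangle}{\sqrt K}-q\Big(\theta+\frac r{\sqrt M}f(\bar\psi_{l(j)};j,\tau)\Big)\Big].$$
Inside $f$, the index $j$ denotes its position within its block. Write $C_S$ for the empirical mean of $C$.

The loss is linear in $w$. By homogeneity of $f$, it is concave in $v$. The diameter and gradients are bounded, and the dimension is $O(K)\le p$.

**Good samples.** Let $n_l$ count the samples in block $l$. Let $U_l$ be the $\ell_1$ distance between $P_S$ and $P$ on that block. Put $\nu=2/(C_2^2r\sqrt{nK})$, and call a block *bad* if it contains an index with $|\hat z_j|<2\nu$.

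By the Berry-Esseen theorem, a block is bad with probability $O(C_2^{-2}+r\sqrt{K/n})$. Also $\mathbb EU_l^2\le2r^2/(nK)$ and $\mathbb E\sum_l|n_l/n-1/M|\le\sqrt{M/n}$. Apply the Cauchy-Schwarz, Markov and Chernoff inequalities. For large $C_2$ and $n$, with probability at least $1/2$, we have (5), all $n_l\le2n/M$, and
$$\sum_l\Big|\frac{n_l}n-\frac1M\Big|+3\sum_{l\text{ bad}}U_l\le\frac18\sqrt{\frac Kn}.\tag{9}$$
Fix such a sample. Its empirical gradients have norm $O(\theta+M^{-1/2}+n^{-1/2})=O(\theta)$.

**A comparison point.** Let $(w^\circ,v^*)$ be a saddle point of $\frac12\|w\|^2+L_S(w,v)$ over $\{q\ge0\}\times\mathcal V$. Write $v^*=y^*v^\dagger$, where $v^\dagger$ has parameters $(1,\bar c,\bar\psi)$. Put $\Theta=\theta+rM^{-1/2}P_Sf\in[\theta,2\theta]$, with $f$ evaluated at $\bar\psi$. Minimization in $w$ gives
$$q^\circ=y^*\Theta,\qquad w^{\circ\prime}=\hat z-\frac{y^*\lambda}{\sqrt K}\bar c,\qquad L_S(w,v^*)=-\langle w^\circ,w\rangle.$$

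We have $y^*>0$, since otherwise the codewords $\mathrm{sign}(\hat z_l)$ would give a better response. Since $C_S(w^\circ,v^*)\ge0$, we also have $y^*\Theta^2\le\lambda\|\hat z\|$, so $y^*<1$. Homogeneity now implies $\max_vC_S(w^\circ,v)=C_S(w^\circ,v^\dagger)=0$.

Testing the codewords $\mathrm{sign}(\hat z_l)$ yields $\lambda\|\hat z\|_1/\sqrt K\le5\theta^2y^*$. Thus
$$\frac{\lambda}{15\theta^2\sqrt n}\le y^*\le\frac{2\lambda}{\theta^2\sqrt n}.\tag{10}$$
In particular,
$$\|w^{\circ\prime}-\hat z\|_\infty\le\nu,\qquad q^\circ\le\frac4{C_2\sqrt{rn}},\qquad\frac1{4\sqrt n}\le\|w^\circ\|\le\frac3{\sqrt n}.$$

On every block that is not bad, $v^\dagger$ uses the single codeword $\mathrm{sign}(\hat z_l)$. Indeed, placing weight $\pi$ on other codewords loses at least $2\pi\lambda\nu/\sqrt K$ in the linear term. It gains at most $4\pi q^\circ rM^{-3/2}$ in the hinge term. The ratio of loss to gain is $\Omega(\theta\sqrt M/r^3)$, which tends to infinity.

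Such a block contributes $(\|\hat z_l\|_1+n_l/n-1/M)/4$ to $(P_S-P)f$. A bad block contributes at least $-U_l/2$, and $\|\hat z_l\|_1\le U_l$. By (5) and (9), $(P_S-P)f\ge\frac1{20}\sqrt{K/n}$. Hence, for every $w\in\mathcal W$,
$$L(w,v^\dagger)\ge C_S(w,v^\dagger)+qr\alpha/20.\tag{11}$$

**The dynamics.** Let $\hat w=(\hat q,\hat w')=\mathbb E[\bar w\mid S]$. Let $V=O(\theta^2+K\sigma^2)$ bound the second moments of the noisy gradients and gradient differences used below. Since $p\ge n$, our assumption on Opt gives $\eta V\lesssim\alpha(\theta^2+K/n)$.

The points $w_t^*=\min\{\eta(t-1),B/\|w^\circ\|\}\,w^\circ$ lie in $\mathcal W$ when $C_2\ge16$. They satisfy $w^*_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t^*+\eta w^\circ)$, and $v^*$ is an empirical best response to each of them. By linearity in $w$,
$$\langle\nabla_wL_S(w_t,v_t)+w^\circ,\ w_t-w_t^*\rangle\ge C_S(w_t,v_t)-C_S(w_t,v^*).$$
Telescoping $\|w_t-w_t^*\|^2$ gives
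$$\frac1T\sum_t\mathbb EC_S(w_t,v_t)\le C_S(\hat w,v^*)+\eta V/2.$$
The maximizer's regret against its starting point $0$ shows that the left side is at least $-\eta V/2$. So $C_S(\hat w,v^\dagger)\ge-\eta V/y^*$. By (10),
$$\eta V/y^*\lesssim\alpha(\theta^2+K/n)\,\theta\sqrt{rn}=o(\alpha).\tag{12}$$

Next let $w^*=Bw^\circ/\|w^\circ\|$. The regret bound against $(w^*,v^*)$ gives
$$\frac{\|w^\circ\|}{2B}\|w^*-\hat w\|^2\le\langle w^\circ,w^*-\hat w\rangle\le\frac{B^2+\|v^*\|^2}{2\eta T}+\eta V\le10^{-5}\alpha B^2,$$
because $\|v^*\|=o(B)$ and $\eta V=o(\alpha B^2)$. Hence $\|w^*-\hat w\|\le B/90$.

The identity $C_S(w^\circ,v^\dagger)=0$ and (10) give $\langle w^{*\prime},\bar c\rangle/\sqrt K\ge B/45$. Therefore $\langle\hat w',\bar c\rangle/\sqrt K\ge B/90$.

**The risk.** There are two cases.

- If $\hat q\le1/(360C_2r)$, then $C_S(\hat w,v^\dagger)\ge\lambda B/180\ge\alpha$, so (11) gives $L(\hat w,v^\dagger)\ge\alpha$.
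- Otherwise, (11) and (12) give $L(\hat w,v^\dagger)\ge\alpha/(7200C_2)-o(\alpha)$.

Since $L(0,\cdot)=0$ and $L$ is linear in $w$, we have $\mathbb E[\triangle^s\mid S]\ge L(\hat w,v^\dagger)\gtrsim\alpha$. The strong risk is nonnegative and good samples have probability at least $1/2$. Hence $\mathbb E\triangle^s\gtrsim\alpha\asymp n^{-0.48}$. ∎
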